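# Three DoGs Are a Crowd: Convergence and Divergence of Layer-Wise Parameter-Free Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distance over Gradients (DoG) step size of Ivgi, Hinder and Carmon performs best in their fine-tuning experiments when each layer runs its own copy of the formula. This variant, L-DoG, has had no convergence theory. We show that on convex Lipschitz problems its behavior is governed by the number of layers. With exact subgradients and the logarithmic taming that makes DoG provably stable, the worst-case error after $T$ steps is $\widetilde\Theta(T^{-1/2})$ for one layer, $\exp(-\Theta(\sqrt{\log T}))$ for two, and $\Theta(1)$ for three or more. On an explicit function of six variables, the loss of three-layer L-DoG tends to infinity for every base learning rate and every polylogarithmic taming. We also show that the per-layer distance estimates can be kept. Once the layers share a denominator, plain SGD matches the rate obtained by tuning a separate learning rate for every layer, up to logarithms, with high probability and under only local gradient bounds.

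## 1 Introduction

Giving each layer of a model its own step size often improves training, but it multiplies the number of quantities to tune. A parameter-free step size formula suggests a remedy: run one copy of it in every layer. Ivgi, Hinder and Carmon [8] do this with DoG. In layer $l$, their method L-DoG takes a gradient step of size

$$
\eta_t^{(l)}=\frac{\max_{k\le t}\|x_k^{(l)}-x_0^{(l)}\|\vee r_\epsilon}{\sqrt{\epsilon+\sum_{k\le t}\|g_k^{(l)}\|^2}},\tag{L-DoG}
$$

where $g_k^{(l)}$ is the layer's part of the $k$th gradient and $r_\epsilon,\epsilon>0$ are small constants. They find that L-DoG usually beats tuned SGD and recovers much of the advantage of tuned Adam.

Their theory covers a single layer. It shows that a tamed formula, T-DoG, whose steps are smaller by a logarithmic factor, is stable and nearly optimal on convex problems. The stability proof rests on the inequality $\langle\nabla f(x),x-x_\star\rangle\ge0$. With several layers, this inequality holds for the sum over layers and can fail in any one of them.

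**The question.** How many copies of DoG can share one convex objective? For the tamed formula the answer is two, and the second copy already makes the worst-case rate slower than any power of $T$.

### 1.1 Summary of results

**Three layers diverge.** We give an explicit convex Lipschitz function on $\mathbb R^6$, split into three layers, on which L-DoG satisfies $f(x_t)-f_\star=\Omega(t^{1/4})$ at every iteration (Theorem 1). The subgradients are exact, and the bad initial points form an open set. Up to rescaling, the same function defeats every base learning rate and every polylogarithmic taming. With one more variable, no averaging of the iterates converges either.

**Two layers converge slowly.** For two tamed layers, the worst-case error is $\exp(-\Theta(\sqrt{\log T}))$ (Theorem 2). The upper bound comes from a potential that charges a layer whenever its distance estimate grows.

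**A repair for any number of layers.** Suppose the layers keep their own numerators but share a denominator, up to fixed weights. We prove that SGD then has bounded iterates and error $\widetilde O(\sum_l L^{(l)}d^{(l)}/\sqrt T)$ with high probability, for small $r_\epsilon$ (Theorem 3). Here $L^{(l)}$ bounds the gradient in layer $l$, and $d^{(l)}$ is that layer's unknown distance to the optimum. To our knowledge, this is the first SGD step size schedule proved to adapt to a separate unknown distance in every layer. Separate denominators can also be kept if each layer decays toward its initialization.

## 2 Counterexample Derivation

This section is a heuristic guide, and the proofs do not depend on it.

Suppose a layer has distance estimate $P$ and bounces across a kink of the objective for $N$ steps. Its step size is about $P/\sqrt N$, so it accumulates regret of order $P\sqrt N$. Convexity only requires the total regret to be nonnegative, so another layer may meanwhile have negative regret of the same order.

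A layer whose squared gradients sum to $N'$ incurs regret of order $-P'\sqrt{N'}$ by traveling out to distance $P'$. It can therefore be pushed out to $P'=\kappa P\sqrt{N/N'}$, where $\kappa<1$ accounts for losses. Its step size grows accordingly, and it can start bouncing in turn.

Let $K$ layers take turns, with turn $k$ lasting $N_k\gg N_{k-1}$ steps. The layer being pushed last bounced $K-1$ turns ago, so $P_{k+1}=\kappa P_k\sqrt{N_k/N_{k-K+1}}$. The optimality gap during turn $k$ is then proportional to

$$
\frac{P_k}{\sqrt{N_k}}\propto\kappa^k\sqrt{\frac{N_{k-1}\cdots N_{k-K+1}}{N_k}}.
$$

For $K=3$ this can grow without bound. For $K=2$ and $N_k=\lambda^{2k}$ it equals $\kappa^k/\lambda$. Balancing the two factors subject to $\lambda^{2k}=T$ gives $\exp(-\Theta(\sqrt{\log T}))$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

**Problem setting.** We minimize a convex function $f$ over a Euclidean space split into $K$ layers, $x=(x^{(1)},\dots,x^{(K)})$. We assume that the minimum $f_\star$ is attained at some $x_\star$, and write $d^{(l)}=\|x_0^{(l)}-x_\star^{(l)}\|$. Until Section 3.5, the oracle returns exact subgradients $g_t\in\partial f(x_t)$. Throughout, $a\vee b=\max\{a,b\}$ and $\log_+(\cdot)=1+\log(\cdot)$.

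**Algorithm statement.** The iteration is $x_{t+1}^{(l)}=x_t^{(l)}-\eta_t^{(l)}g_t^{(l)}$. Let

$$
\bar r_t^{(l)}=\max_{k\le t}\|x_k^{(l)}-x_0^{(l)}\|\vee r_\epsilon,\qquad G_t^{(l)}=\sum_{k\le t}\|g_k^{(l)}\|^2,\qquad G_{-1}^{(l)}=0 .
$$

**Definition 1.** A schedule is *L-DoG-like* if, for some $c,\epsilon>0$, $\beta\ge0$ and $\iota\in\{0,1\}$,

$$
\eta_t^{(l)}=\frac{c_t\,\bar r_t^{(l)}}{\sqrt{\epsilon+G_{t-\iota}^{(l)}}},\qquad c_t=\frac{c}{\log_+^\beta(1+t)} .
$$

L-DoG has $c=1$ and $\beta=\iota=0$. We call the choice $c=1/64$, $\beta=\iota=1$, $\epsilon=16$ *LT-DoG*. It is the noiseless T-DoG formula of [8] for 1-Lipschitz functions, applied in each layer.

**Worst-case error.** Fix $0<r_\epsilon\le D$. Let $\mathcal E_K(T)$ be the supremum of $\min_{t<T}f(x_t)-f_\star$ for LT-DoG with $K$ layers. The supremum is over all dimensions, convex 1-Lipschitz functions, subgradient oracles, and initial points within distance $D$ of a minimizer.

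**A summation bound.** For a positive nondecreasing sequence $a_{-1},a_0,\dots$, comparison with $\int_1^\infty dv/(v\log_+^2v)$ gives

$$
\sum_{t\ge0}\frac{a_t-a_{t-1}}{a_t\log_+^2(a_t/a_{-1})}\le1,\tag{1}
$$

as in [8]. Apply this to LT-DoG on a 1-Lipschitz function, with $a_t=1+G_t^{(l)}\le\min\{16+G_{t-1}^{(l)},t+2\}$. Since $\log_+(t+2)\le2\log_+(t+1)$, we get

$$
\sum_{t\ge0}\|h_t^{(l)}\|^2\le2^{-10},\qquad\text{where }\ h_t^{(l)}=\frac{c_tg_t^{(l)}}{s_t^{(l)}},\quad s_t^{(l)}=\sqrt{16+G_{t-1}^{(l)}} .\tag{2}
$$

### 3.2 A potential for a single layer

A layer cannot rely on the sign of its own inner products, so we begin with a bound that holds for arbitrary vectors.

**Lemma 1 (Potential bound).** Let $z_0=0$, $\rho_0>0$, $z_{t+1}=z_t-\rho_th_t$ and $\rho_{t+1}=\rho_t\vee\|z_{t+1}\|$, where $\|h_t\|\le1$. For any vector $u$, define

$$
\Phi_t(u)=\frac{\|z_t\|^2-2\langle z_t,u\rangle}{\rho_t}+\rho_t-2\|u\|\Big(1+\log_2\frac{\rho_t}{\rho_0}\Big).
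$$

Then

$$
2\langle h_t,z_t-u\rangle\le\Phi_t(u)-\Phi_{t+1}(u)+\rho_t\|h_t\|^2 .
$$

Moreover, $\rho_t-2\|u\|(2+\log_2(\rho_t/\rho_0))\le\Phi_t(u)\le2\rho_t$, and $\Phi_t(\sigma u)$ is nonincreasing in $\sigma\ge0$.

*Proof.* Let $q_t=\|z_t\|^2-2\langle z_t,u\rangle$. Expanding the update gives

$$
2\langle h_t,z_t-u\rangle=\frac{q_t-q_{t+1}}{\rho_t}+\rho_t\|h_t\|^2 .
$$

This proves the main inequality when $\rho_{t+1}=\rho_t$. Otherwise $\|z_{t+1}\|=\rho_{t+1}=a\rho_t$ with $a\in(1,2]$. Since $a-1\le\log_2a$ on this interval,

$$
\frac{q_{t+1}}{\rho_t}-\frac{q_{t+1}}{\rho_{t+1}}\ge(\rho_{t+1}-2\|u\|)(a-1)\ge\rho_{t+1}-\rho_t-2\|u\|\log_2a,
$$

which again proves it. The remaining claims follow from $\|z_t\|\le\rho_t$. ∎

The term $+\rho_t$ in the potential is the charge for increasing the distance estimate. Unlike the quadratic term, it is not refunded when the iterate comes back.

### 3.3 Optimality gap bounds for two layers

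Consider LT-DoG with $K=2$ on an instance in the definition of $\mathcal E_2(T)$, translated so that $x_0=0$. Lemma 1 applies to each layer with $\rho_t=\bar r_t^{(l)}$ and $u=x_\star^{(l)}$. Set

$$
C_0=18D\log_+\frac D{r_\epsilon},\qquad \Psi_t^{(l)}=\Phi_t^{(l)}(x_\star^{(l)})-\tfrac12\bar r_t^{(l)}+C_0 .
$$

For $r\ge r_\epsilon$ we have $2D\log_2(r/r_\epsilon)\le r/4-3D+3D\log(12D/r_\epsilon)$. Lemma 1 therefore gives

$$
\tfrac14\bar r_t^{(l)}+\tfrac12C_0\le\Psi_t^{(l)}\le\tfrac32\bar r_t^{(l)}+C_0\tag{3}
$$

and

$$
2\langle h_t^{(l)},x_t^{(l)}-x_\star^{(l)}\rangle\le\Psi_t^{(l)}-\Psi_{t+1}^{(l)}-\tfrac12\big(\bar r_{t+1}^{(l)}-\bar r_t^{(l)}\big)+\bar r_t^{(l)}\|h_t^{(l)}\|^2 .\tag{4}
$$

We divide each layer's potential by the *other* layer's denominator. With $l'=3-l$, let

$$
W_t=\sum_{l}\Psi_t^{(l)}\big/s_t^{(l')} .
$$

**Lemma 2 (Contraction).** For $a\le b$ we have $W_b\le1.01W_a$. If $s_b^{(l)}\ge16s_a^{(l)}$ in both layers, then $W_b\le0.9W_a$.

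*Proof.* Divide (4) by $s_t^{(l')}$ and sum over $l$. The left side becomes $2c_t\langle g_t,x_t-x_\star\rangle/(s_t^{(1)}s_t^{(2)})$, which is nonnegative. By (3) and monotonicity of the denominators,

$$
W_{t+1}+\frac12\sum_l\frac{\bar r_{t+1}^{(l)}-\bar r_t^{(l)}}{s_t^{(l')}}\le\Big(1+4\sum_l\|h_t^{(l)}\|^2\Big)W_t .
$$

By (2), the product of the factors on the right is at most $e^{1/128}\le1.01$. Iterating gives

$$
W_b+\frac12\sum_l\frac{\bar r_b^{(l)}-\bar r_a^{(l)}}{s_b^{(l')}}\le1.01W_a,
$$

which proves the first claim.

For the second, (3) gives $\frac12\bar r_b^{(l)}\ge\frac13(\Psi_b^{(l)}-C_0)$, $\bar r_a^{(l)}\le4\Psi_a^{(l)}$ and $C_0\le2\Psi_a^{(l)}$. Substituting these yields $\frac43W_b\le(1.01+\frac18+\frac1{24})W_a$. ∎

As long as the error stays large, both denominators must keep growing, and so Lemma 2 applies repeatedly.

**Proposition 1.** For all $T\ge1$,

$$
\mathcal E_2(T)=O\Big(D\log_+\!\Big(\frac D{r_\epsilon}\Big)\log_+(T)\,e^{-\sqrt{(\log T)/20}}\Big).
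$$

*Proof.* Let $\varepsilon=\min_{t<T}f(x_t)-f_\star>0$ and $1\le t\le T$. Multiply (4) at time $k$ by $s_k^{(l)}$, and sum over $l$ and $k<t$. Summation by parts, (2) and (3) give

$$
2\varepsilon c_Tt\le\sum_ls_t^{(l)}\Big(\max_{k\le t}\Psi_k^{(l)}+2^{-10}\bar r_t^{(l)}\Big)\le8\sum_ls_t^{(l)}\Psi_t^{(l)}=8s_t^{(1)}s_t^{(2)}W_t .
$$

With $\alpha=\varepsilon c_T/(136W_0)$, this reads

$$
\frac{s_t^{(1)}}{\sqrt{17t}}\cdot\frac{s_t^{(2)}}{\sqrt{17t}}\cdot\frac{W_t}{2W_0}\ge\alpha .
$$

Each factor is at most 1, so each is at least $\alpha$. Let $M=\lceil256/\alpha^2\rceil$. Then $s_{Mt}^{(l)}\ge16s_t^{(l)}$ in both layers whenever $Mt\le T$.

Apply Lemma 2 along the times $1,M,\dots,M^n$, where $n=\lfloor\log T/\log M\rfloor$. We obtain $\alpha\le W_{M^n}/(2W_0)\le0.9^n$. Writing $A=\log(1/\alpha)$, it follows that

$$
\log T\le(n+1)\log M\le(1+10A)(6+2A)\le20(A+3)^2 .
$$

The claim follows because $W_0\le C_0$. ∎

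The square root in the exponent is sharp. Appendix A proves the following.

**Proposition 2.** There is an absolute constant $C$ such that $\mathcal E_2(T)\ge r_\epsilon e^{-C\sqrt{\log T}}$ for all sufficiently large $T$. The initial point of the hard instance is within $3r_\epsilon/4$ of a minimizer.

### 3.4 Divergence with three layers

Let $x^{(l)}=(y^{(l)},p^{(l)})\in\mathbb R^2$, with layer indices taken modulo 3. Let $w(p)=p$ for $p\le1$ and $w(p)=p^{1/3}$ for $p\ge1$. Define

$$
F(x)=\max_{l}\max\Big\{\underbrace{|y^{(l)}|-w(p^{(l+1)})}_{O_l},\ \underbrace{\tfrac34|y^{(l)}|+\tfrac12|y^{(l+1)}|}_{H_l}\Big\}.\tag{5}
$$

This function is convex, nonnegative and $\sqrt2$-Lipschitz. It vanishes exactly when $y=0$ and $p\ge0$. The oracle may differentiate any maximal piece, using either $+1$ or $-1$ as the derivative of $|\cdot|$ at zero.

While $O_l$ is maximal, layer $l$ oscillates and layer $l+1$ is pushed outward. A single step on $H_l$ then hands the oscillation to layer $l+1$. Appendix B shows that this cycle continues forever.

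**Proposition 3.** Fix $c,\beta,\iota$ in Definition 1, and let $r_\epsilon=\epsilon=N$ be sufficiently large. There is a nonempty open set of initial points, within $c\sqrt N+3$ of a minimizer, from which $F(x_t)\ge(1+t)^{1/4}$ for all $t\ge0$.

Rescaling removes the restriction on $r_\epsilon$ and $\epsilon$.

**Theorem 1.** Fix any L-DoG-like schedule and any $r_\epsilon>0$. There are a convex 1-Lipschitz function $f$ on $\mathbb R^6$ with three layers, a constant $\kappa>0$, and a nonempty open set of initial points from which

$$
f(x_t)-f_\star\ge\kappa(1+t)^{1/4}\qquad\text{for all }t\ge0 .
$$

These initial points are within $3r_\epsilon/4$ of a minimizer.

*Proof.* Let $a=\sqrt{\epsilon/N}$, $b=r_\epsilon/N$ and $f(x)=abF(x/b)$. The iterates on $f$ with parameters $(r_\epsilon,\epsilon)$ are $b$ times the iterates on $F$ with parameters $(N,N)$. For large $N$ we have $\sqrt2a\le1$ and $b(c\sqrt N+3)\le3r_\epsilon/4$. Now apply Proposition 3. ∎

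**Theorem 2.** For fixed $0<r_\epsilon\le D$, as $T\to\infty$,

$$
\mathcal E_K(T)=\begin{cases}\widetilde\Theta(T^{-1/2})&K=1,\\ \exp\big(-\Theta(\sqrt{\log T})\big)&K=2,\\ \Theta(1)&K\ge3.\end{cases}
$$

*Proof.* The case $K=1$ is known. It combines the $\widetilde O(D/\sqrt T)$ guarantee for T-DoG [8], which also follows by summing (4), with the $\Omega(D/\sqrt T)$ lower bound for first-order methods [10]. The case $K=2$ is Propositions 1 and 2. For $K\ge3$, pad the function of Theorem 1 with unused layers, and note that $f(x_0)-f_\star\le D$. ∎

**Averaging and small $r_\epsilon$ do not help.** Take either hard instance. Choose $\varepsilon\le r_\epsilon/2$ strictly below the optimality gaps of the iterates under consideration. Append to any layer a coordinate $\zeta$, initially zero, and replace $f$ by

$$
\max\{f(x),\ f_\star+\varepsilon|1-\zeta/Z|\},\qquad Z\ge r_\epsilon/2 .
$$

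The new function is convex and 1-Lipschitz, and has the same minimum value. The new piece is inactive along the trajectory, so $\zeta$ stays zero. Hence every linear combination of the iterates has gap at least $\varepsilon$.

We can also choose $Z$ so that the distance to the minimizers is exactly $D$. The lower bounds thus persist when $r_\epsilon$ is an arbitrarily small fixed fraction of that distance.

### 3.5 Guarantees for any number of layers

We now allow stochastic gradients with $\mathbb E_t[g_t]\in\partial f(x_t)$, where $\mathbb E_t$ conditions on $g_0,\dots,g_{t-1}$. Following [8], we assume known positive continuous functions $\ell^{(l)}$ with $\|g_t^{(l)}\|\le\ell^{(l)}(x_t)$ almost surely. Translate so that $x_0=0$, fix $\delta\in(0,1)$, and let $\theta=\log(2K/\delta)$.

Both hard instances exploit denominators that overtake one another. We therefore factor each denominator into a shared part $S_t$ and a private part $\sigma_t^{(l)}$, and shrink a layer whenever its private part grows.

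**Definition 2.** Let $S_t$ and $\sigma_t^{(l)}$ be positive nondecreasing sequences, determined at time $t$ by $g_0,\dots,g_{t-1}$, such that almost surely

$$
\sum_{t\ge0}\frac{\|g_t^{(l)}\|^2}{(S_t\sigma_t^{(l)})^2}\le\frac1{(64\theta)^2}\qquad\text{for every }l.\tag{6}
$$

The associated *leashed scheme* sets $\hat r_0^{(l)}=r_\epsilon$ and

$$
x_{t+1}^{(l)}=\frac{\sigma_t^{(l)}}{\sigma_{t+1}^{(l)}}\Big(x_t^{(l)}-\frac{\hat r_t^{(l)}}{S_t\sigma_t^{(l)}}\,g_t^{(l)}\Big),\qquad
\hat r_{t+1}^{(l)}=\frac{\sigma_t^{(l)}}{\sigma_{t+1}^{(l)}}\hat r_t^{(l)}\vee\|x_{t+1}^{(l)}\| .
$$

If the private parts are constant, then $\hat r_t^{(l)}=\bar r_t^{(l)}$ and the scheme is plain SGD with per-layer step sizes.

**Proposition 4.** With probability at least $1-\delta$, a leashed scheme satisfies, for all $t\ge0$,

$$
\sum_{k<t}\frac{f(x_k)-f_\star}{S_k}+\frac14\sum_l\sigma_t^{(l)}\hat r_t^{(l)}\le B_t,
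$$

where

$$
B_t=\sum_l\bigg[\frac{\sigma_0^{(l)}r_\epsilon}2+5\sigma_t^{(l)}d^{(l)}\log_+\Big(1+\frac{\sigma_t^{(l)}d^{(l)}}{\sigma_0^{(l)}r_\epsilon}\Big)\bigg].
$$

*Proof.* Fix a layer and drop its index. The sequences $z_k=\sigma_kx_k$, $\rho_k=\sigma_k\hat r_k$ and $h_k=g_k/(S_k\sigma_k)$ obey the recursion of Lemma 1.

Let $u_k=\sigma_kx_\star$ and $U=\sigma_td$. Lemma 1 gives $\Phi_{k+1}(u_k)\ge\Phi_{k+1}(u_{k+1})$, so the potentials telescope. Using (6),

$$
2\sum_{k<t}\langle h_k,z_k-u_k\rangle\le\rho_0-0.99\rho_t+2U\Big(2+\log_2\frac{\rho_t}{\rho_0}\Big).\tag{7}
$$

To control the noise, let $Y_k=\rho_k+\sigma_kd$ and $X_k=\langle h_k,z_k-u_k\rangle/Y_k$. Then $|X_k|\le\|h_k\|\le1/(64\theta)$. Since $e^{a-a^2}\le1+a$ for $|a|\le\frac12$, the process

$$
\exp\Big(\sum_{k<t}\big[\lambda(X_k-\mathbb E_kX_k)-\lambda^2X_k^2\big]\Big)
$$

is a supermartingale for $\lambda=\pm32\theta$. By Ville's inequality and (6), with probability at least $1-\delta/K$ every partial sum of $X_k-\mathbb E_kX_k$ has absolute value at most $\frac1{32}+\frac1{128\theta}\le\frac1{16}$. As $Y_k$ is nondecreasing, summation by parts then gives

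$$
\Big|\sum_{k<t}Y_k(X_k-\mathbb E_kX_k)\Big|\le\frac{\rho_t+U}8 .
$$

Combine this with (7) and the inequality $2U\log_2(\rho_t/\rho_0)\le\rho_t/5-3U+3U\log(15U/\rho_0)$, where $0\log0=0$. We obtain

$$
2\sum_{k<t}\frac{\langle\mathbb E_kg_k,x_k-x_\star\rangle}{S_k}\le\rho_0-\frac{\rho_t}2+10U\log_+\Big(1+\frac U{\rho_0}\Big).
$$

The weights $1/S_k$ are the same in all layers. Take a union bound, sum over the layers, and apply convexity. ∎

We give two instances. Write $\phi(A,b)=64\theta\sqrt A\log_+(A/b^2)$ and $\hat x_T=\frac1T\sum_{t<T}x_t$.

**Theorem 3.** Each of the following holds with probability at least $1-\delta$, simultaneously for all $T\ge1$.

**(a) Shared denominator.** Fix any constants $\sigma^{(l)}>0$. Run SGD with $\eta_t^{(l)}=\bar r_t^{(l)}/(\sigma^{(l)}S_t)$, where

$$
M_t=\max_{k\le t,\,l}\frac{\ell^{(l)}(x_k)}{\sigma^{(l)}},\qquad S_t=\phi\Big(2M_t^2+\max_l\frac{G_{t-1}^{(l)}}{(\sigma^{(l)})^2},\,M_0\Big).
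$$

Then all iterates lie in $\mathcal B=\{x:\sum_l\sigma^{(l)}\|x^{(l)}\|\le4B_0\}$. With $M_\star=\max_{x\in\mathcal B,\,l}\ell^{(l)}(x)/\sigma^{(l)}$,

$$
f(\hat x_T)-f_\star=O\bigg(\frac{\theta M_\star\log_+(TM_\star/M_0)}{\sqrt T}\sum_l\sigma^{(l)}\Big[r_\epsilon+d^{(l)}\log_+\Big(1+\frac{d^{(l)}}{r_\epsilon}\Big)\Big]\bigg).
$$

**(b) Separate denominators.** Suppose that each $\ell^{(l)}\equiv L^{(l)}$ is constant. The leashed scheme with $S_t=1$ and $\sigma_t^{(l)}=\phi(G_{t-1}^{(l)}+2(L^{(l)})^2,L^{(l)})$ satisfies

$$
f(\hat x_T)-f_\star\le\frac{B_T}T=\widetilde O\bigg(\frac1T\sum_l\Big[r_\epsilon L^{(l)}+d^{(l)}\sqrt{G_{T-1}^{(l)}+(L^{(l)})^2}\Big]\bigg).
$$

*Proof.* Condition (6) follows from (1), with $a_t=M_0^2+G_t^{(l)}/(\sigma^{(l)})^2$ in (a) and $a_t=(L^{(l)})^2+G_t^{(l)}$ in (b). The optimality gaps are nonnegative and $S_t$ is nondecreasing. Hence Proposition 4 and Jensen's inequality give $f(\hat x_T)-f_\star\le S_TB_T/T$, which proves (b).

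In (a) we have $B_t=B_0$, so Proposition 4 also places the iterates in $\mathcal B$. Therefore $S_T\le\phi((T+2)M_\star^2,M_0)$. ∎

For constant bounds $L^{(l)}$, taking $\sigma^{(l)}=L^{(l)}$ in (a) gives $M_\star=M_0=1$. The leading term is then $\sum_lL^{(l)}d^{(l)}/\sqrt T$ up to logarithms, which is the standard SGD bound with all $K$ learning rates tuned. The standard bound with one tuned learning rate has $(\sum_l(L^{(l)})^2)^{1/2}(\sum_l(d^{(l)})^2)^{1/2}$ in the numerator, and can be arbitrarily larger.

## 4 Related Work

The closest work is that of Ivgi et al. [8], which builds on the step size certificate of Carmon and Hinder [4]. We borrow their taming factor and their use of summation by parts to handle noise with random weights. They also exhibit distance growth for untamed single-layer DoG, using a dimension that grows with the horizon, and taming prevents that growth. Theorem 1 holds in fixed dimension, survives taming, and makes the loss itself diverge.

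DoWG [9] and D-Adaptation [6] maintain one distance estimate, as does the coordinate-wise version of the latter. Barros, Defazio and Guigues [1] point out that the analysis of D-Adaptation needs a sign condition with no evident coordinate-wise analogue, and report that the method fails when run separately in each coordinate. Their own coordinate-wise method takes upper bounds on the distances as input.

Parameter-free online learners can be run in separate blocks because their regret bounds add [5, 12, 14], and high-probability versions exist [16]. Rates of the form in Theorem 3 are therefore familiar for such algorithms under global gradient assumptions. What is new in part (a) is that a step size schedule for SGD achieves them, with local gradient bounds.

Orabona and Pál [11] show that online gradient descent with decreasing steps can have superlinear regret on unbounded domains. Our hard instances make the layers of one fixed convex function play the adversary to each other. The shrinkage in Definition 2 is an instance of the stabilization idea of Fang et al. [7]. The running-maximum potential in Lemma 1 resembles those used in pathwise martingale inequalities [2].

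Other diagonal methods are known to fail for different reasons. Reddi et al. [13] exploit the short memory of Adam. Besançon and Le [3] make diagonal AdaGrad diverge on a convex $(L_0,L_1)$-smooth function, a class on which sufficiently small learning rates restore convergence. For globally smooth convex functions, Traoré and Pauwels [15] prove that AdaGrad converges.

## 5 Limitations and Outlook

Our negative results concern the worst case and do not contradict the empirical success of L-DoG. The function (5) is nonsmooth and has an unbounded solution set. The rescaling in Theorem 1 also makes its gradients small compared with $\sqrt\epsilon$. We do not know whether smoothness or coercivity restores convergence.

The two-layer rate is proved for the tamed method with exact subgradients, and its lower bound uses a dimension that grows with $T$. We have not tested the repaired schemes experimentally, and their constants are conservative. Finally, it remains open whether step sizes alone, without shrinkage, can achieve the fully adaptive bound of Theorem 3(b).

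## A Proof of Proposition 2

By the rescaling $f\mapsto r_\epsilon f(\cdot/r_\epsilon)$, we may take $r_\epsilon=1$. We use small absolute constants $a$ and $\kappa\le1/32$, chosen in that order, and then take $T$ large. Set

$$
m=\lceil\sqrt{\log T}\rceil,\qquad\lambda=\lceil e^m\rceil,\qquad\mu=\kappa\lambda\ge2,\qquad R_k=\mu^{k-1},
$$

$$
t_0=0,\qquad t_k=\lambda^{2k+2},\qquad\gamma_k=\frac a{c_{t_k}\sqrt{t_k}}\qquad(k\ge1).
$$

Then $t_m>T$ and $\gamma_{k+1}\le2\gamma_k/\lambda$. *Stage* $k$ consists of the times $t_{k-1}\le t<t_k$.

**The instance.** The variables $z_1,\dots,z_{m+1}$ alternate between the two layers. During stage $k$, call the layer of $z_k$ *busy* and the other layer *idle*. For each time $t<t_m$, add a variable $\xi_t$ to the layer that is busy at time $t$.

Write $v_k=z_k/R_k$. Let $\omega$ be the concave function equal to $\mu v/4$ for $v\le\mu^{-2}$, to $\sqrt v/4$ on $[\mu^{-2},1]$, and to $1/4$ for $v\ge1$. Define

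$$
f=\tfrac12\max\{0,\xi_0,\dots,\xi_{t_m-1}\}+\sum_{k=1}^m\gamma_kR_k\max\big\{0,\ v_k-\tfrac14-\omega(v_{k+1})\big\}.
$$

The first term is a Nemirovski-type function [10]. We call the $k$th summand *hinge* $k$. Start from $z_1=1$, with all other variables zero. Moving $z_1$ to $1/4$ reaches the minimum value 0.

The oracle differentiates the first maximal $\xi_t$ and every positive hinge, using right derivatives of $\omega$. At time $t$, the first term thus contributes one half of the unit vector of $\xi_t$. A positive hinge $k$ has derivative $\gamma_k$ in $z_k$ and derivative $-\gamma_k\omega'(v_{k+1})/\mu\in[-\gamma_k/4,0]$ in $z_{k+1}$. The hinges together have gradient norm at most $2\gamma_1\le\lambda^{-3/2}$, so $f$ is 1-Lipschitz.

At a time $t$ in stage $k$, the denominators satisfy

$$
(s_t^{\rm busy})^2\ge16+\frac{t-t_{k-1}}4,\qquad(s_t^{\rm idle})^2\le16+\frac{t_{k-1}}4+\frac{t_k}{\lambda^3}\le\frac{t_k}{\lambda^2}.\tag{8}
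$$

**The invariant.** We prove the following by induction on time, ignoring variables and hinges that do not exist.

1. For $t_{k-1}\le t\le t_k$, all $v_j$ lie in $[0,2]$, $v_k\ge3/4$, $z_{k+2}\le R_k/8$, and $z_j=0$ for $j\ge k+3$.
2. The variable $v_{k+1}$ reaches 1 by time $t_k$, and is at least $7/8$ at that time.

In particular, stage $k$ starts with $v_k\ge7/8$ and $z_{k+2}=0$.

**Steps are small.** Suppose the invariant holds up to the current time in stage $k$. The $z$-displacements of the busy and idle layers have then never exceeded $4R_k$ and $4R_{k+1}$, respectively. The $\xi$-steps are orthogonal, so by (2) the $\xi$-displacement of a layer is at most $\bar r_t/32$. Therefore

$$
\bar r_t^{\rm busy}\le5R_k,\qquad\bar r_t^{\rm idle}\le5R_{k+1}.
$$

Let $j\in\{k,k+1\}$. If $j\le2$, then $R_j\le\lambda$. If $j\ge3$, the layer of $z_j$ was busy in stage $j-2$, so its squared denominator is at least $t_{j-2}/8\ge R_j^2/8$. In both cases its step size is at most $\lambda$.

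Hence every $v_j$ moves by at most $\lambda^{-1/2}\le1/8$ in one step. It can decrease only when $v_j>1/4$ and increase only when $v_j<1$. It therefore stays in $[0,2]$.

**The busy layer barely moves.** We have $\sum_{i<n}c_i/\sqrt{1+i}=O(c_n\sqrt n)$. Summing over the steps taken so far in stage $k$ and using (8),

$$
\gamma_k\sum_t\eta_t^{\rm busy}\le5R_k\gamma_k\sum_{i<t_k}\frac{c_i}{\sqrt{16+i/4}}=O(aR_k).
$$

Choose $a$ so that this is at most $R_k/8$. Then $v_k\ge3/4$ and $z_{k+2}\le R_k/8$. The hinges with index at least $k+2$ remain zero, which completes the proof of item 1. Moreover, hinge $k$ is at least $\gamma_kR_k/4$ throughout the stage.

**The idle layer travels far.** Suppose $v_{k+1}<1$, and let $\tilde v=v_{k+1}\vee\mu^{-2}$. The net force on $z_{k+1}$, meaning the negative of its partial derivative, is at least

$$
\frac{\gamma_k}{8\mu\sqrt{\tilde v}}-\gamma_{k+1}\ge\frac{\gamma_k}{16\mu\sqrt{\tilde v}} .
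$$

Also $\bar r_t^{\rm idle}\ge z_{k+1}\vee R_{k-1}=R_{k+1}\tilde v$. Here we use $r_\epsilon=1$ when $k\le2$, and item 2 for stage $k-2$ otherwise. By (8), one step increases $v_{k+1}$ by at least $a\sqrt{\tilde v}/(16\kappa t_k)$.

Summing crossing times over $[0,\mu^{-2}]$ and the dyadic intervals above it shows that $v_{k+1}$ reaches 1 within $O(\kappa t_k/a+\log\mu)$ steps. For small $\kappa$ this is at most $t_k/2\le t_k-t_{k-1}$. From then on $v_{k+1}\ge7/8$, since it increases whenever it is below 1. This proves item 2.

Consequently, for every $t<T$,

$$
f(x_t)\ge\min_{k\le m}\frac{\gamma_kR_k}4\ge\frac{a\kappa^m}{4\lambda^2}=e^{-O(\sqrt{\log T})}.\qquad∎
$$

## B Proof of Proposition 3

Constants in this appendix depend only on $c$ and $\beta$. In particular, they do not depend on $N$ or on the stage. We call $N+G_t^{(l)}$ the *accumulator* of layer $l$. Choose any initial point with $p_0^{(l)}\in(N-1,N)$ for all $l$, with $|y_0^{(2)}|,|y_0^{(3)}|<1$, and with

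$$
\Big|y_0^{(1)}-N\sum_{j\ge0}\frac{(-1)^jc_j}{\sqrt{N+j+1-\iota}}\Big|<1 .
$$

These points form an open set within $c\sqrt N+3$ of the minimizers.

### B.1 The distance estimates

Fix a layer. Its coordinate $p$ never decreases. Every update of $y$ is directed toward zero and has length at most $\eta_t$, so

$$
|y_{t+1}|\le|y_t|\vee\eta_t .\tag{9}
$$

Hence $\max_{j\le t}|y_j|\le1+c\bar r_t/\sqrt N$. We also have $N\vee(p_t-N)\le\bar r_t\le p_t+1+2\max_{j\le t}|y_j|$. For large $N$, these inequalities give

$$
p_t^{(l)}/2\le\bar r_t^{(l)}\le2p_t^{(l)}\qquad\text{for all }t,l.\tag{10}
$$

### B.2 Stages and their scales

We will show that time splits into stages $k=1,2,\dots$. Stage $k$ occupies the times $a_k\le t\le b_k$, where $a_1=0$ and $a_{k+1}=b_k+1$. The oracle selects $O_k$ for $a_k\le t<b_k$ and $H_k$ at time $b_k$, with indices of layers and pieces taken modulo 3. Define

$$
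P_k=p_{a_k}^{(k)},\qquad N_k=N+G_{b_k}^{(k)},
$$

and set $P_{-1}=p_0^{(2)}$, $P_0=p_0^{(3)}$ and $N_{-2}=N_{-1}=N_0=N$.

The reference exponents are $\tau_j=1$ for $j\le0$, and

$$
\tau_k=\tfrac12\tau_{k-1}+\tfrac34\tau_{k-2}\quad(k\ge1),\qquad\pi_j=\tfrac12(\tau_{j-1}+\tau_{j-2}).
$$

The map $v\mapsto\frac12+\frac3{4v}$ sends $[1,1.25]$ into $[1.1,1.25]$. Thus, for $k\ge1$,

$$
1.1\le\frac{\tau_k}{\tau_{k-1}}\le1.25,\qquad\tau_k=\pi_k+\tfrac14\tau_{k-2}\le1.25\pi_k,\qquad\pi_{k+1}=\tfrac32\pi_k-\tfrac38\tau_{k-2}\ge1.1\pi_k .\tag{11}
$$

Call the run *$k$-regular* if the ratios $\log P_j/(\pi_j\log N)$ for $j\le k$, and $\log N_j/(\tau_j\log N)$ for $j<k$, are all within $10^{-4}$ of 1. The run is 1-regular for large $N$.

When discussing stage $k$, write $X\approx Y$ if $(\log P_k)^{-C}\le X/Y\le(\log P_k)^C$ for a constant $C$. Write $X\ll Y$ if $X\le P_k^{-\gamma}Y$ for a constant $\gamma>0$. Put

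$$
\hat N=P_kN_{k-2}^{1/4},\qquad\hat P=P_k^{3/2}N_{k-2}^{-3/8},\qquad\text{so that}\qquad\hat P^{2/3}=\frac{P_k^2}{\hat N}=\frac{\hat N}{\sqrt{N_{k-2}}} .
$$

For a $k$-regular run, (11) implies

$$
\max_{1\le i\le3}N_{k-i}\ll\hat N\ll\min\big\{N_{k-3}^2,\ P_k^{4/3},\ N_{k-2}P_{k-2}^{4/3}\big\},\qquad P_{k-2}\vee P_k\ll\hat P.\tag{12}
$$

The three upper bounds on $\hat N$ use, in order, $1.25^3<2$, $1.25<\frac43$ and $1.25^2<1+\frac43\cdot1.25^{-2}$.

### B.3 One stage

**Lemma 3.** Let $N$ be sufficiently large. Suppose the run is $k$-regular and all earlier stages satisfy the conclusions below. Then stage $k$ has the stated form, and:

1. $b_k-a_k\approx N_k\approx\hat N$, $P_{k+1}\approx\hat P$, and $1+b_k\le P_k^{4/3}$.
2. The bound $|y^{(l)}|\le25P_{k+1}^{1/3}$ holds in all layers at time $b_k$, and in layers $k$ and $k+2$ at time $b_k+1$.
3. The accumulator of layer $k+1$ stays in $[N_{k-2},3N_{k-2}]$ during the stage.
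4. $F(x_t)\ge P_k^{1/3}$ during the stage.

*Proof.* Write $a=a_k$. Stage $j$ touches only layers $j$ and $j+1$. Just before time $a$, the accumulators of layers $k+1$ and $k+2$ therefore equal $N_{k-2}$ and $N_{k-1}$, and that of layer $k$ lies in $[N_{k-3},3N_{k-3}]$. Also $p_a^{(k+1)}=P_{k-2}$.

Every returned gradient has squared norm at least $1/2$, so (12) gives $a\le\hat N$. If $k\ge2$, item 1 for the previous stage gives $a\ge N_{k-3}$.

Let $E=P_k^{1/3}+P_k/N_{k-3}$. By (12), there is a constant $\gamma>0$ such that $n_{\max}=\lfloor\hat NP_k^\gamma\rfloor$ satisfies

$$
E\ll P_k/\sqrt{n_{\max}},\qquad n_{\max}P_{k-2}^{-4/3}\le N_{k-2}.\tag{13}
$$

Consider times $t=a+n$ with $0\le n\le n_{\max}$ such that $O_k$ was selected at all times $a,\dots,t-1$. At all such times $c_t\approx1$.

**The oscillation stays centered.** Let $y_t,\bar r_t,\eta_t$ refer to layer $k$. For all $t\ge a$, define

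$$
q_t=\frac{c_t}{\sqrt{N+G_{a-1}^{(k)}+t-a+1-\iota}},\qquad Q_t=\sum_{j\ge0}(-1)^jq_{t+j}.
$$

While $O_k$ is being selected, $y_{t+1}=y_t-\operatorname{sign}(y_t)\bar r_tq_t$. The sequence $q_t$ decreases to zero. It is also convex, being a product of positive nonincreasing convex sequences. The alternating series bounds give

$$
Q_t+Q_{t+1}=q_t,\qquad0\le Q_t-Q_{t+1}\le q_t-q_{t+1},\qquad q_t/2\le Q_t\le q_t .\tag{14}
$$

We claim that $|y_a-\varsigma\bar r_aQ_a|=O(E)$ for some sign $\varsigma$. For $k=1$ this is the choice of initial point. For $k\ge2$, the step on $H_{k-1}$ gives $y_a=y_{a-1}+\varsigma\eta_{a-1}/2$, where $|y_{a-1}|\le25P_k^{1/3}$. Since $a\ge N_{k-3}$, the definition of $q_t$ and (14) give

$$
\eta_{a-1}=\bar r_{a-1}q_a\big(1+O(1/N_{k-3})\big),\qquad2Q_a=q_a\big(1+O(1/N_{k-3})\big).
$$

Finally, $(\bar r_a-\bar r_{a-1})q_a\le\eta_{a-1}q_a=O(P_k/N_{k-3})$ by (10). This proves the claim.

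During the stage $p^{(k)}$ is constant, and (9) and (10) give $|y_t|=O(P_k/\sqrt{N_{k-3}})$. Hence $\bar r_t-\bar r_a=O(P_k/\sqrt{N_{k-3}})$.

Let $e_t=y_t-\varsigma(-1)^n\bar r_tQ_t$. If $y_t$ has sign $\varsigma(-1)^n$, then by (14) a step on $O_k$ satisfies

$$
|e_{t+1}-e_t|=(\bar r_{t+1}-\bar r_t)Q_{t+1}.
$$

These increments sum to $O(P_k/N_{k-3})$, so $|e_t|=O(E)$ as long as the signs have alternated. On the other hand, $\bar r_tQ_t\approx P_k/\sqrt{N_{k-3}+n}\gg E$ by (13). By induction the signs keep alternating, and

$$
|y_t|=(1+o(1))\,\bar r_tQ_t\approx\frac{P_k}{\sqrt{N_{k-3}+n}}\gg P_k^{1/3}.\tag{15}
$$

Here $o(1)$ tends to zero as $N\to\infty$, uniformly in $k$ and $t$.

**Only two pieces compete.** The other two $y$-coordinates do not move and have magnitude at most $25P_k^{1/3}$. By (15), every piece other than $O_k$ and $H_k$ is at most $(\frac12+o(1))|y_t|$, whereas $H_k\ge\frac34|y_t|$. With $w_t=(p_t^{(k+1)})^{1/3}$,

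$$
O_k-H_k=\big(\tfrac14-o(1)\big)|y_t|-w_t .
$$

So the oracle selects one of $O_k$ and $H_k$. It must select $O_k$ if $w_t\le|y_t|/5$, and it must select $H_k$ if $w_t\ge|y_t|$.

**The next layer is pushed out.** Write $p_t=p_t^{(k+1)}\ge P_{k-2}$. The gradient of $O_k$ in layer $k+1$ has norm $p_t^{-2/3}/3$. By (13), the accumulator of that layer stays in $[N_{k-2},2N_{k-2}]$.

By (10), each step on $O_k$ gives $p_{t+1}-p_t\approx p_t^{1/3}/\sqrt{N_{k-2}}$, and this increment is at most $p_t$. Thus $w_{t+1}^2-w_t^2\approx N_{k-2}^{-1/2}$, and

$$
w_t^2\approx P_{k-2}^{2/3}+\frac n{\sqrt{N_{k-2}}}.\tag{16}
$$

**The handover.** Combining (15) and (16),

$$
\frac{w_t^2}{y_t^2}\approx\Big[\Big(\frac{P_{k-2}}{\hat P}\Big)^{2/3}+\frac n{\hat N}\Big]\Big[\frac{N_{k-3}}{\hat N}+\frac n{\hat N}\Big].
$$

By (12), the first term in each bracket is $\ll1$. For a large enough constant $C'$, the ratio is therefore below $1/25$ when $n\le\hat N(\log P_k)^{-C'}$, and above 1 when $n\ge\hat N(\log P_k)^{C'}$. The latter threshold is well below $n_{\max}$.

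Hence $H_k$ is first selected at a time $b=b_k$ with $b-a\approx\hat N$. Item 1 follows from this, (12) and (16). Item 3 holds because the step on $H_k$ adds $1/4$ to the accumulator of layer $k+1$. Item 4 follows from (15).

For item 2, selection of $H_k$ implies $|y_b|\le5w_b=5P_{k+1}^{1/3}$. Moreover, $\eta_b\le2\bar r_bq_b\le5|y_b|$ by (14) and (15), so (9) gives $|y_{b+1}|\le25P_{k+1}^{1/3}$. The other coordinates mentioned in item 2 have not moved during the stage. ∎

### B.4 Completing the induction

Let $\mathbf v_j=(\log P_j,\log N_{j-1},\log N_{j-2})^\top$, and suppose that Lemma 3 has been applied to stages $1,\dots,k$. Regularity gives $\log\log P_j=O(j+\log\log N)$ for $j\le k$. Item 1 then yields

$$
\mathbf v_{j+1}=A\mathbf v_j+O(j+\log\log N),\qquad A=\begin{pmatrix}3/2&0&-3/8\\1&0&1/4\\0&1&0\end{pmatrix}.
$$

By (11), the vectors $\mathbf v_j^\circ=(\log N)(\pi_j,\tau_{j-1},\tau_{j-2})^\top$ satisfy the same recursion without the error term. Also $\mathbf v_1-\mathbf v_1^\circ=O(1)$.

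The eigenvalues of $A$ are $1$ and $(1\pm\sqrt{13})/4$. Hence $\|A^n\|=O(\lambda^n)$ with $\lambda=(1+\sqrt{13})/4>1$, and

$$
\|\mathbf v_{k+1}-\mathbf v_{k+1}^\circ\|=O\Big(\sum_{j=0}^k\lambda^{k-j}(j+\log\log N)\Big)=O(\lambda^k\log\log N).
$$

The recursion defining $\tau_j$ gives $\tau_j\ge\lambda^j$, so every entry of $\mathbf v_{k+1}^\circ$ is at least $\lambda^{k-1}\log N$. The relative error is thus $O(\log\log N/\log N)$, uniformly in $k$. For sufficiently large $N$, the run is therefore $(k+1)$-regular.

By induction, Lemma 3 applies to every stage. For $t$ in stage $k$, items 1 and 4 give

$$
F(x_t)\ge P_k^{1/3}\ge(1+t)^{1/4}.\qquad∎
$$
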